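# Histograms with Variable Parallelogram Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

Terrell(1985) found that the best affine grid for a bivariate histogram has integrated mean squared error of order $n^{-1/2}$, and that rectangles, rhombi and general parallelograms all attain the optimum. We determine the best order of error when each bin may have its own size, shape and orientation, chosen with knowledge of the density but not of the sample. The density is assumed smooth, with connected positivity set, nondegenerate critical points and moderately decaying gradient. Rectangles and rhombi never improve the order. Parallelograms, and centrally symmetric convex bins in general, improve it exactly when there is a single mode and each upper level set is the Minkowski sum of any smaller one and a centrally symmetric convex set. The best order is then $n^{-4/7}$, and no intermediate order occurs. Under the same assumptions, in every dimension $d\ge2$, boxes of arbitrary orientations cannot improve on $n^{-2/(d+2)}$, while parallelepipeds do so for elliptical densities.

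Key Words: Density Estimation; Anisotropic Approximation; Parallelogram Tilings; Zonoids.

## 1. Introduction

A histogram is biased because the density changes within a bin. To first order it changes only across the contours, so we would like bins that are long along the contours and short across them. But the bins must also fit together. If their shape is restricted, a good choice in one place may force a bad choice in another.

For a regular grid the matter is settled. Extending the univariate analysis of Scott(1979), Terrell(1985) minimized the asymptotic integrated mean squared error (IMSE) over all affine images of the cubical grid in $R^d$. The minimum has order $n^{-2/(d+2)}$ and is attained by a whole family of parallelepipeds. He singled out the rectangular and rhombic members, and recommended the latter for further study. Scott(1988) compared square, hexagonal and triangular grids. Variable bins were studied by Kogure(1987) on the line, and by Hüsemann and Terrell(1991) for rectangles in the plane. These refinements change the constant but not the order.

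Approximation theory offers more. Kochurov(1995) in the plane, and Davydov(2012) in general, showed that step functions on $N$ convex cells approximate a smooth function on a cube with error $O(N^{-2/(d+1)})$. Davydov, Kozynenko and Skorokhodov(2019) extended this to wider Sobolev classes. Balancing the squared error against a variance of order $N/n$ gives $n^{-4/7}$ in the plane. Their cells are oblique slices of small cubes, and generally have no center of symmetry. This leaves open whether Terrell's bins lose because they are all congruent, or because they are parallelograms.

We will show that the answer depends on the density, through the following property. Write $M=\max f$ and $K_t=\{f\ge t\}$.

**Def:** A bivariate density is **zonal** if $K_M$ is a single point and, whenever $0<s<t\le M$,
$$K_s=K_t+Z_{s,t}$$
for some compact convex set $Z_{s,t}$ that has a center of symmetry.

For densities that are regular in the sense of Section 2, the best parallelogram histogram has error of order $n^{-4/7}$ if the density is zonal, and $n^{-1/2}$ otherwise. Centrally symmetric hexagons and higher polygons give the same orders. Rectangles and rhombi always give $n^{-1/2}$, so Terrell's equally good solutions separate once the bins may vary. Convexity and symmetry of the contours do not suffice for the faster rate. The density proportional to $e^{-x^2-y^2-x^4-y^4}$ has order $n^{-4/7}$, but the one proportional to $e^{-x^2-y^2-x^6-y^6}$ has order $n^{-1/2}$.

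The lower bounds draw on the theory of exact dissections: the invariants of Hadwiger and Glur(1951), the height functions of de Bruijn(1981), and the criteria of Kannan and Soroker(1992) and Kenyon(1993) for tiling a polygon by parallelograms. We show that obstructions of this kind survive when the bins follow the contours only approximately, only on most of the area, and with no bound on their angles. The upper bounds use partial coloring, as Matoušek(1996) did to approximate a single zonoid, with the linear algebra device of Beck and Fiala(1981). Here a whole growing family of sets must be approximated at once.

## 2. Histograms with Variable Bins

**Def:** A density $f$ on $R^d$ is **regular** if

- $f$ is continuously differentiable, with $|\nabla f(x)|\le C(1+|x|)^{-d-1}$;
- the set $\{f>0\}$ is connected, $f$ is twice continuously differentiable there, and every critical point there has a nonsingular Hessian.

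The first condition implies $f(x)\le C(1+|x|)^{-d}$. Throughout, $c$ and $C$ are positive constants that do not depend on the sample size or the bins.

A **mesh** is a locally finite covering of $R^d$ by bounded convex polytopes with disjoint nonempty interiors. The bins need not meet face to face. A mesh may depend on $f$ and $n$, but it is not random. The histogram of $n$ independent observations takes the value $\nu_P/(n|P|)$ on a bin $P$ with count $\nu_P$ and volume $|P|$. Put
$$f_P=\frac1{|P|}\int_Pf,\qquad B(P)=\int_P(f-f_P)^2,\qquad \mathcal E=\sum_P\Big(B(P)+\frac{f_P}{n}\Big).$$
The binomial variance gives $IMSE=\mathcal E-n^{-1}\sum f_P^2|P|$. The subtracted term is at most $n^{-1}\int f^2$, so we may work with $\mathcal E$.

For cubes of edge $h$, Poincaré's inequality gives $\mathcal E\le Ch^2+1/(nh^d)$. Thus cubes attain $O(n^{-2/(d+2)})$ for every regular density.

For lower bounds, fix a regular $f$ and a compact set $Q\subset\{f>0\}$, and let $m=\frac12\min_Qf$. Call a bin **active** if it meets $Q$ and $f_P>m$.

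**Lemma 1:** (a) The inactive bins cover at most $m^{-2}\mathcal E$ of the volume of $Q$. The active bins have diameters at most a constant $L_0$.

(b) Suppose an active bin $P$ has a chord of length $\ell$ parallel to a unit vector $e$, and $|e\cdot\nabla f(x)|\ge\eta>0$ at some $x\in P\cap Q$. Then $B(P)\ge c|P|\ell^2$, where $c$ depends only on $f,Q,\eta$.

(c) If the Hessian is negative definite on $Q$, then an active bin with a chord of length $\ell$ has $B(P)\ge c|P|\ell^4$.

**Proof:** An inactive bin has $B(P)\ge m^2|P\cap Q|$. Choose a ball of radius $R$ outside which $f\le m/2$. If $P$ has diameter $L$, its sections perpendicular to the diameter have volume at most $d|P|/L$. Hence $f_P\le m/2+2dRM/L$, which proves (a).

For (b), choose $r$, independent of $x$, so that $|e\cdot\nabla f|\ge\eta/2$ within distance $r$ of $x$. Put $\lambda=\min(1,r/L_0)$. The set $P'=x+\lambda(P-x)$ lies in $P$ and in that ball, and has a chord $[a,b]$ of length $\lambda\ell$ parallel to $e$. Every point of $(a+P')/2$, a set of volume $(\lambda/2)^d|P|$, lies on a parallel chord of $P'$ of length at least $\lambda\ell/2$. On a parallel chord of length $s$, the mean of $(f-f_P)^2$ is at least $\eta^2s^2/48$. Now integrate over the chords.

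For (c), choose $r$ so that the Hessian is uniformly negative definite within distance $r$ of $Q$. On a chord of length $s$, second differences with step $s/3$ have magnitude at least $cs^2$. So the mean of $(f-f_P)^2$ is at least $cs^4$, and the same argument applies.

Q.E.D.

We will repeatedly use the inequality
$$V^{1+\gamma}+\frac1n\ \ge\ V\,n^{-\gamma/(1+\gamma)}\qquad(V,\gamma>0),\tag{1}$$
which follows by comparing $V$ with $n^{-1/(1+\gamma)}$. Call an active bin **$\eta$-transverse** if it satisfies the hypothesis of (b) with $\ell\ge|P|^{1/d}$. Taking $\gamma=2/d$ gives
$$\sum_{P\ \eta\text{-transverse}}|P|\ \le\ Cn^{2/(d+2)}\mathcal E.\tag{2}$$

The next bound is the histogram form of the known saturation order for convex partitions; see Davydov, Kozynenko and Skorokhodov(2019). We include the short proof.

**Prop 2:** For a regular bivariate density, every mesh has $\mathcal E\ge cn^{-4/7}$.

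**Proof:** Let $Q$ be a small disc near a mode, on which the Hessian is negative definite and $\nabla f\ne0$. An active bin of diameter $L$ has a chord of length at least $|P|/L$ in every direction. By Lemma 1,
$$B(P)\ge c|P|\max(|P|^2/L^2,\,L^4)\ge c|P|^{7/3}.$$
By (1), the bin contributes at least $c|P|n^{-4/7}$ to $\mathcal E$. The active bins cover half of $Q$ unless $\mathcal E\ge c$.

Q.E.D.

Rectangular bins can now be treated in every dimension.

**Theorem 3:** For a regular density on $R^d$, the infimum of the IMSE over meshes of rectangular boxes, with arbitrary individual orientations, has order $n^{-2/(d+2)}$.

**Proof:** For each direction $\pm u$, with $|u|=1$, let $A_u$ be the union of the bins having an edge parallel to $u$. Only countably many of these sets are nonempty, and almost every point lies in exactly $d$ of them.

Almost every line parallel to $u$ meets bin boundaries only transversally and in the relative interiors of facets. If such a line leaves a bin of $A_u$, it does so through a facet perpendicular to $u$. The next bin has a facet in the same hyperplane, so it also belongs to $A_u$. Thus, up to a null set, $A_u$ is a union of whole lines parallel to $u$.

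Let $Q'\subset Q$ be balls of radii $r$ and $2r$ about a mode, with Hessian at most $-\lambda I$ on $Q$, where $\lambda>0$. A line parallel to $u$ that meets $Q'$ meets $Q$ in length at least $r$. Of this length, at most $2\eta/\lambda$ satisfies $|u\cdot\nabla f|\le\eta$. Therefore
$$\sum_u\big|A_u\cap Q'\cap\{|u\cdot\nabla f|\le\eta\}\big|\le\frac{2\eta}{\lambda r}\sum_u|A_u\cap Q|=\frac{2d\eta}{\lambda r}|Q|.$$
Choose $\eta$ to make this $|Q'|/2$. The longest edge of a box has length at least $|P|^{1/d}$, so half of $Q'$ is covered by bins that are inactive or $\eta$-transverse. Lemma 1(a) and (2) give the lower bound, and cubes give the upper bound.

Q.E.D.

## 3. When the Rate Cannot Be Improved

In this section $f$ is a regular bivariate density, and we suppose that

$(*)$ along some sequence $n\to\infty$ there are meshes of centrally symmetric polygons with $\mathcal E=o(n^{-1/2})$.

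Let $\Omega=\{f>0,\ \nabla f\ne0\}$. On $\Omega$ let $\tau$ be the unit tangent to the contours, oriented so that larger values of $f$ lie on the left. Let $\kappa$ be the signed curvature of the contours.

One elementary operation is used here and in the next section. If $\Pi$ is a convex polygon, then $\Pi+[0,v]$ is dissected into $\Pi$ and the parallelograms $E+[0,v]$, where $E$ runs over the edges whose outer normals have positive inner product with $v$. We call this **sweeping** by $v$.

A centrally symmetric convex polygon is a sum of segments, so successive sweeps dissect it into parallelograms. Dissect each bin in this way, adding the segments in order of decreasing angle with the line of a diameter of the bin. Call the resulting parallelograms **tiles**.

**Lemma 4:** Assume $(*)$. Let $Q\subset\Omega$ be compact and let $0<\epsilon<\pi/4$. Outside a subset of $Q$ whose area tends to zero, the tile containing $x$ has an edge within angle $2\epsilon$ of $\pm\tau(x)$. If the bins are rhombi, this holds for both edge directions.

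**Proof:** Put $\eta=\sin\epsilon\,\min_Q|\nabla f|$. By Lemma 1(a) and (2), we may disregard the inactive and the $\eta$-transverse bins. In any remaining bin $P$, every chord of length at least $|P|^{1/2}$ is within angle $\epsilon$ of $\pm\tau(x)$, for all $x\in P\cap Q$. This applies to both edges of a rhombus, and to the diameter of any bin.

Let $L$ be the diameter and $w$ the width perpendicular to it. The segments at angle at least $\epsilon$ to the diameter have total length at most $w/\sin\epsilon$. They were added first, so the tiles with no edge within $\epsilon$ of the diameter have total area at most $(w/\sin\epsilon)^2$.

Now $|P|\ge Lw/2\ge w^2/2$, and $P$ has a chord parallel to $\nabla f(x)$ of length at least $|P|/L\ge w/2$. Lemma 1(b) gives $B(P)\ge cw^4$. By (1) with $V=w^2$, we have $\sum w^2\le Cn^{1/2}\mathcal E\to0$.

Q.E.D.

Next we turn this alignment into conditions on $f$ alone. Below, $\phi$ is a continuously differentiable function on the unit circle with $\phi(-u)=-\phi(u)$.

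**Lemma 5:** Assume $(*)$.

(a) Every closed contour $\Gamma\subset\Omega$ satisfies $\int_\Gamma\phi(\tau)\,ds=0$.

(b) Let $\gamma$ and $\gamma'$ be oriented contour arcs in $\Omega$, from $a$ to $b$ and from $a'$ to $b'$. Suppose $a-a'$ and $b'-b$ are positive multiples of a unit vector $e$. Suppose also that the segments $[a',a]$ and $[b,b']$ lie in $\Omega$ and are nowhere tangent to a contour. Then there is a short closed arc $J$ of the circle, centered at $e$, such that
$$\int_{\gamma'}\phi(\tau)\,ds\ \ge\ \int_\gamma\phi(\tau)\,ds$$
whenever $\phi\ge0$ on $J$ and $\phi=0$ outside $J\cup-J$. If the bins are rhombi, equality holds.

**Proof:** On a tile with unit edge vectors $u,v$, define a constant vector $g$ by
$$g\cdot u=\phi(u),\qquad g\cdot v=\phi(v).$$
Since $\phi$ is odd, we may choose the signs so that the angle $\alpha$ between $u$ and $v$ is at most $\pi/2$. The component of $g$ perpendicular to $u$ has magnitude
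$$\frac{|\phi(v)-\phi(u)\cos\alpha|}{\sin\alpha}\le\frac\pi2\|\phi'\|_\infty+\|\phi\|_\infty .$$
So $g$ is bounded, however thin the tiles are.

The tangential components of $g$ agree across every common piece of edge. By Green's theorem on each tile, $g$ has zero curl as a distribution. Hence $g=\nabla H_n$ for a Lipschitz function with $H_n(0)=0$, and the Lipschitz constant does not depend on $n$. Along a subsequence, $H_n\to H$ locally uniformly and $\nabla H_n\to\nabla H$ weak-star.

By Lemma 4, $\tau\cdot\nabla H_n\to\phi(\tau)$ in measure on compact subsets of $\Omega$. Thus $\tau\cdot\nabla H=\phi(\tau)$ almost everywhere in $\Omega$. Apply Fubini's theorem in local coordinates that straighten the contours, and then use continuity. For every contour arc $\gamma$ in $\Omega$ from $a$ to $b$ we obtain
$$H(b)-H(a)=\int_\gamma\phi(\tau)\,ds.\tag{3}$$
This proves (a).

For (b), take $J$ so short that both segments lie in the open set
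$$\Omega_J=\{x\in\Omega:\tau(x)\notin J\cup-J\}.$$
On a compact subset of $\Omega_J$, apart from area $o(1)$, the tile has an edge $u\notin J\cup-J$. Then $\phi(u)=0$. If the other edge $v$ also avoids $J\cup-J$, then $g=0$. Otherwise we may take $v\in J$ and write $e=a_1u+a_2v$. The coefficient $a_2$ is positive, because $J$ lies on one side of the line spanned by $u$. So $e\cdot g=a_2\phi(v)\ge0$.

In the limit, $e\cdot\nabla H\ge0$ almost everywhere in $\Omega_J$. Hence $H(a')\le H(a)$ and $H(b)\le H(b')$, and (3) gives the inequality. For rhombi both edges avoid $J\cup-J$, so $\nabla H=0$ in $\Omega_J$ and equality holds.

Q.E.D.

These two conditions determine the shape of the density.

**Theorem 6:** A regular bivariate density that satisfies $(*)$ is zonal. No regular bivariate density satisfies $(*)$ with meshes of rhombi.

**Proof:** *Step 1: Positive curvature cannot decrease uphill at a fixed tangent direction.* Suppose $\kappa(x)>0$, and let $e=\tau(x)$. Let $\theta$ be the angle of $\tau$. The Jacobian of $(f,\theta)$ has magnitude $\kappa|\nabla f|$, so these are coordinates near $x$. Write $\rho(t,\theta)=1/\kappa$ in these coordinates.

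Draw a line parallel to $e$, slightly uphill from $x$. For levels $t$ close to $f(x)$, it cuts off a short contour arc $\gamma_t$, transversally at both ends. The arc contains the point where $\tau=e$, and its chord shrinks at both ends as $t$ increases. Moreover,
$$\int_{\gamma_t}\phi(\tau)\,ds=\int\phi(\theta)\rho(t,\theta)\,d\theta .$$
Apply Lemma 5(b) to two such arcs, and let $\phi$ concentrate at $\pm e$. It follows that $\kappa$ is nondecreasing in the level along the curve $\{\tau=e\}$ near $x$.

*Step 2: The contours about a highest mode are convex.* Let $f(x_0)=M$, and let $U_t$ be the component of $\{f>t\}$ containing $x_0$. Let $t_*$ be the infimum of the $t\in(0,M)$ for which $\overline{U_t}$ contains no other critical point. Nondegeneracy gives $t_*<M$. By the gradient flow, the curves $\Gamma_t=\partial U_t$, for $t_*<t<M$, are simple, closed and twice continuously differentiable, and they fill $U_{t_*}\setminus\{x_0\}$. For $t$ near $M$ they have positive curvature.

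Take $x\in\Gamma_t$ with $\kappa(x)>0$ and $\tau(x)=e$. Follow the curve $\{\tau=e\}$ uphill, writing $p(s)\in\Gamma_s$ for its point at level $s$. Step 1 gives $\kappa(p(s))\ge\kappa(x)$. The curve cannot stop at a level $s_1<M$. Indeed, a limit point on $\Gamma_{s_1}$ has $\tau=e$ and positive curvature, so the coordinates $(f,\theta)$ continue the curve through it.

Now consider two such curves with the same $e$, starting on $\Gamma_t$. The set of levels at which they agree is closed, and it is open because $(f,\theta)$ are local coordinates. They agree near $M$, where each contour has just one point with $\tau=e$. So they agree everywhere.

Thus $\tau$ is one-to-one on the part of $\Gamma_t$ where $\kappa>0$, and
$$\int_{\Gamma_t}\max(\kappa,0)\,ds\le2\pi=\int_{\Gamma_t}\kappa\,ds.$$
Hence $\kappa\ge0$ on $\Gamma_t$, and $\overline{U_t}$ is convex.

*Step 3: These sets grow by symmetric summands.* Let $\mu_t$ be the image of arc length on $\Gamma_t$ under $\tau$. We use the planar Minkowski theorem (Schneider, 2014, Chapter 8). It says that every finite nonnegative measure on the circle with barycenter zero is the length measure of a compact convex set, possibly a segment or a point. The set is unique up to translation, and sums of measures correspond to Minkowski sums. In particular, even measures correspond to centrally symmetric sets.

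By Lemma 5(a), $\mu_t$ is even. Let $t_*<s<t<M$, and fix a direction $e$. The line through $x_0$ parallel to $e$ crosses the convex contours transversally. On each of $\Gamma_s$ and $\Gamma_t$, take the oriented arc from the point where this line enters to the point where it leaves. For short $J$, this arc contains all points of the contour with $\tau\in J$ and none with $\tau\in-J$. Lemma 5(b) therefore gives $\mu_s\ge\mu_t$ near $e$.

Since $e$ was arbitrary, $\mu_s-\mu_t$ is an even nonnegative measure. So
$$\overline{U_s}=\overline{U_t}+Z_{s,t}\tag{4}$$
with $Z_{s,t}$ convex and centrally symmetric. For rhombi we get $\mu_s=\mu_t$. The two strictly nested sets would then be translates, which is impossible. This proves the second assertion.

*Step 4: There is no other critical point.* Suppose $t_*>0$. Then $\partial U_{t_*}$ contains a critical point $z$, for otherwise $t_*$ could be lowered. Letting $s\downarrow t_*$ in (4) gives $\overline{U_{t_*}}=\overline{U_t}+Z$ with $Z$ convex.

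Every point of $\overline{U_t}$ lies in a closed disc contained in $\overline{U_t}$, so the sum has the same property. Thus $z$ lies in a disc on which $f\ge t_*=f(z)$. The Hessian at $z$ is nonnegative on a half-plane of directions, and hence on all directions. Being nonsingular, it is positive definite, so $z$ is a strict local minimum. This contradicts the constancy of $f$ on the convex curve $\partial U_{t_*}$ through $z$.

Therefore $t_*=0$. Since $\{f>0\}$ is connected, it consists of $x_0$ and the curves $\Gamma_t$. Hence $K_M=\{x_0\}$ and $K_t=\overline{U_t}$. These sets are centrally symmetric and satisfy (4), so $f$ is zonal.

Q.E.D.

## 4. Constructing Better Histograms

For a zonal density we will grow a polygon by sweeping, keeping it within $O(\delta)$ of the successive level sets. With $O(\delta^{-1})$ sweeps in $O(\delta^{-1/2})$ directions, a bounded region needs only $O(\delta^{-3/2})$ bins. The difficulty is to be accurate at every stage with so few sweeps.

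For vectors $v_1,v_2,\dots$ in the plane, put
$$S_k=\sum_{i\le k}[0,v_i],\qquad\Lambda_k=\sum_{i\le k}|v_i|.$$
The set $S_k$ has perimeter $2\Lambda_k$ and support function $\sum_{i\le k}(v_i\cdot\xi)_+$. The Hausdorff distance between two convex sets is the largest difference of their support functions over unit vectors $\xi$. Let $D$ be the closed unit disc.

**Lemma 7:** Suppose a finite list of vectors has total length at most $\Lambda$, and let $q$ be a positive integer. Each $v_i$ may be replaced by two vectors $v_i',v_i''$ so that

- at most $q$ of the new vectors are nonzero, and they have at most $C\sqrt q$ directions;
- for every $k$, the set $\sum_{i\le k}([0,v_i']+[0,v_i''])$ is within Hausdorff distance $C\Lambda/q$ of $S_k$.

The constant is absolute.

**Proof:** If $q<8$, replace everything by zero. Otherwise, first reduce the number of directions. Put $r=\lceil4\sqrt q\rceil$. Take $r$ equally spaced directions and at most $r$ more, so that the vectors strictly between two consecutive directions have total length at most $\Lambda/r$. Resolve each vector as $v_i=v_i'+v_i''$ along the two neighboring directions. Neither part is longer than $v_i$.

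For a given $\xi$, the support function changes only through the at most two sectors whose interiors meet the line $\xi^\perp$. Each has angle at most $2\pi/r$. So the change, for every $k$, is at most $C\Lambda/r^2\le C\Lambda/q$.

Next reduce the number of vectors. Suppose the current list has $N>q$ nonzero members, of total length $\Lambda'\le2\Lambda$. Select $p=\lceil N/2\rceil$ of them with lengths at most $2\Lambda'/N$, and call these $w_1,\dots,w_p$ in their original order.

For each integer $a\ge30$, consider the blocks of indices $(j2^a,(j+1)2^a]$ contained in $\{1,\dots,p\}$. Divide the circle into $\lceil2\pi\,2^{2a/3}\rceil$ equal sectors. Within each block and sector, sort the vectors by angle and cut them into runs of $\lfloor2^{a/3}\rfloor$, the last run possibly shorter. A block then has at most $10\cdot2^{2a/3}$ runs. Impose on $y\in[-1,1]^p$ the equations
$$\sum_{i\in G}y_iw_i=0\ \text{ for every run }G,\qquad\sum_{i\le p}y_i|w_i|=0.$$
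The number of scalar equations is at most $1+20p\sum_{a\ge30}2^{-a/3}\le p/2$.

An extreme point of the solution set therefore has at least $p/2$ coordinates equal to $\pm1$. Changing its sign if necessary, at least $p/4\ge N/8$ coordinates equal $-1$. Replace each $w_i$ by $(1+y_i)w_i$. This preserves the total length, creates no new direction, and removes at least an eighth of the vectors.

The change in the support function of an initial sum is $\sum_{i\le l}y_i(w_i\cdot\xi)_+$ for some $l$. The indices up to $l$ split into at most one block of each size $2^a$, $a\ge30$, and fewer than $2^{30}$ others. A run on one side of $\xi^\perp$ contributes zero. In each block at most two runs have vectors strictly on both sides, and their vectors satisfy $|w_i\cdot\xi|\le2^{-2a/3}|w_i|$. So the change has magnitude at most
$$\frac{2\Lambda'}N\Big(2^{30}+2\sum_{a\ge30}2^{-a/3}\Big)\le\frac{C\Lambda}N.$$

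Repeat until at most $q$ vectors remain. The successive values of $N$ decrease geometrically and exceed $q$, so the errors sum to at most $C\Lambda/q$.

Q.E.D.

To allow for unbounded supports, we apply this lemma in stages.

**Lemma 8:** Let the list $v_1,v_2,\dots$ be finite, or infinite with $\Lambda_k\to\infty$, and let $0<\delta\le1$. There are convex polygons $\Pi_0\subset\Pi_1\subset\cdots$ with
$$S_k\subset\Pi_k\subset S_k+C\delta D.$$
Here $\Pi_0$ is a square, and each $\Pi_k$ comes from $\Pi_{k-1}$ by at most two sweeps. The resulting dissection of $\Pi_k$ has at most $C\delta^{-3/2}(1+\Lambda_k)^{7/4}$ parallelograms. The constants are absolute.

**Proof:** Stage $j\ge0$ consists of the $v_k$ with $2^j\le1+\Lambda_k<2^{j+1}$. Their total length is at most $2^{j+1}$. Apply Lemma 7 to this stage with $q=\lceil2^{7j/6}/\delta\rceil$. The error is at most $C\delta2^{-j/6}$, so the errors of all stages total at most $C_1\delta$.

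Start from $\Pi_0=[-C_1\delta,C_1\delta]^2$ and sweep by the new vectors in order. The inclusions follow by comparing support functions. Through stage $j$ there are at most $C2^{7j/6}\delta^{-1}$ nontrivial sweeps and at most $C2^{7j/12}\delta^{-1/2}$ edge directions. Each sweep creates at most one parallelogram per edge direction.

Q.E.D.

We can now complete the planar classification.

**Theorem 9:** Let $f$ be a regular bivariate density. As $n\to\infty$, the infimum of the IMSE over meshes of each type below lies between two positive multiples of the stated rate.

| Bins | $f$ zonal | $f$ not zonal |
|---|---|---|
| Rectangles | $n^{-1/2}$ | $n^{-1/2}$ |
| Rhombi | $n^{-1/2}$ | $n^{-1/2}$ |
| Parallelograms | $n^{-4/7}$ | $n^{-1/2}$ |
| Centrally symmetric convex polygons | $n^{-4/7}$ | $n^{-1/2}$ |

**Proof:** Squares give all the upper bounds of order $n^{-1/2}$. The matching lower bounds follow from Theorems 3 and 6, since failure of such a bound along any subsequence gives $(*)$. The lower bound $n^{-4/7}$ is Prop 2. It remains to construct a parallelogram mesh for zonal $f$.

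Put the mode at the origin. Choose $\delta\le1$ with $M=(I+1)\delta^2$ for a positive integer $I$, and let $t_j=M-j\delta^2$ for $0\le j\le I$. Then $K_{t_j}=K_{t_{j-1}}+Z_j$ with $Z_j$ centrally symmetric. The level sets are nested, so $Z_j$ has a nonnegative support function and contains the origin.

Choose a centrally symmetric convex polygon between $Z_j$ and $Z_j+(\delta/I)D$. It is a sum of segments. Since it contains the origin, the segments may be translated so that each contains the origin, without changing their sum. Splitting them there writes the polygon as a sum of segments $[0,v]$. List these vectors for $j=1,\dots,I$ in turn, and apply Lemma 8. If $v_k$ comes from $Z_j$, then
$$K_{t_{j-1}}\subset\Pi_{k-1},\qquad\Pi_k\subset K_{t_j}+C\delta D.\tag{5}$$

Let $\Pi$ be the last polygon. Extend its dissection to a mesh by sweeping in the four coordinate directions cyclically. Make each further sweep of length at least one, and so long that every new bin has area at least one. These outer bins have $\sum f_P\le1$. On them $f\le\delta^2$, so they have $\sum B(P)\le\delta^2$.

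On a bin created at step $k$, (5) and the gradient bound give
$$t_{j-1}-\delta^2-C\delta(1+|x|)^{-3}\le f(x)\le t_{j-1}.$$
The same holds on $\Pi_0$ with $j=1$. Since $K_t$ lies in a disc of radius $Ct^{-1/2}$, we have $|\Pi|\le C\delta^{-2}$. Hence
$$\sum_{P\subset\Pi}B(P)\le2\delta^4|\Pi|+C\delta^2\int(1+|x|)^{-6}dx\le C\delta^2.$$

Comparing perimeters in (5) gives $1+\Lambda_k\le Ct_j^{-1/2}$. So a bin created at step $k$ has
$$f_P\le t_{j-1}\le2t_j\le C(1+\Lambda_k)^{-2}.$$
Summing over the stages of Lemma 8,
$$\sum_{P\subset\Pi}f_P\le C\delta^{-3/2}\sum_{i\ge0}2^{-2i}2^{7i/4}\le C\delta^{-3/2}.$$
Thus $\mathcal E\le C(\delta^2+\delta^{-3/2}/n)$. Take $\delta$ of order $n^{-2/7}$.

Q.E.D.

Products of the planar meshes give an improvement in every dimension.

**Theorem 10:** Let $d\ge2$. Let $f(x)=g(|A(x-x_0)|)$, with $A$ nonsingular, be a continuously differentiable density with $|\nabla f(x)|\le C(1+|x|)^{-d-1}$. There are meshes of parallelepipeds with
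$$IMSE=O\big(n^{-4/(\lceil3d/2\rceil+4)}\big).$$

**Proof:** An affine change of variables reduces us to $f(x)=g(|x|)$. In the plane, let $Z_j$ be a polygon symmetric about the origin and lying between $\delta D$ and $\delta(1+2^{-j})D$, for $j\ge1$. List its vectors as before, and apply Lemma 8 to the infinite list.

This gives a planar mesh in which $(j-1)\delta\le|x|\le(j+C)\delta$ on each bin coming from $Z_j$. For $R\ge1$, at most $C\delta^{-3/2}R^{7/4}$ bins meet $RD$.

Take the product of $\lfloor d/2\rfloor$ copies of this mesh and, if $d$ is odd, of a division of the line into intervals of length $\delta$. On each product bin, $|x|$ varies by at most $C\delta$. So $\sum B(P)\le C\delta^2$.

Put $\beta=\lceil3d/2\rceil/2$. At most $C\delta^{-\beta}R^{d-1/4}$ bins meet the ball of radius $R\ge1$. Since $f(x)\le C(1+|x|)^{-d}$, summing over dyadic values of $R$ gives $\sum f_P\le C\delta^{-\beta}$. Take $\delta=n^{-1/(\beta+2)}$.

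Q.E.D.

## 5. Some Examples

A nondegenerate bivariate normal density is zonal, since its level sets are concentric similar ellipses. Its best order is $n^{-4/7}$ with parallelograms and $n^{-1/2}$ with rectangles or rhombi. For a trivariate normal density, Theorem 10 gives $O(n^{-4/9})$ against $n^{-2/5}$ for boxes. In four dimensions it gives $O(n^{-2/5})$ against $n^{-1/3}$.

A regular bivariate density is not zonal if it has two modes, or even one contour that is nonconvex or lacks a center of symmetry. These are among the features that projection pursuit looks for. For all such densities, Terrell's single affine grid is within a constant factor, depending on the density, of the best mesh of centrally symmetric bins.

To see the summand condition at work, take a regular density proportional to $e^{-V(x)-V(y)}$, with $V$ even and $V''>0$. Its contours are convex and centrally symmetric. At the point where $(V'(x),V'(y))=r(\cos\alpha,\sin\alpha)$, the curvature is
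$$\kappa=\frac{V''(x)\sin^2\alpha+V''(y)\cos^2\alpha}{r}.$$
The length measure of a contour has density $1/\kappa$. So $f$ is zonal exactly when $\kappa$ is nonincreasing in $r$ for each $\alpha$. This holds if $V''/V'$ is nonincreasing on $(0,\infty)$, and the choice $\alpha=\pi/4$ shows that the condition is necessary.

- For independent logistic coordinates, $V''/V'=1/\sinh x$. The parallelogram rate is $n^{-4/7}$.
- For $V=x^2+x^4$, the derivative of $V''/V'$ is $-(1+12x^4)/(x+2x^3)^2$. The rate is again $n^{-4/7}$.
- For $V=x^2+x^6$, the ratio $V''/V'$ equals $62/19$ at $x=1/2$ and the larger value $321/86$ at $x=2/3$. The rate is $n^{-1/2}$, although the density is analytic, log-concave and symmetric.

Finally, project Terrell's smoke-ring distribution onto the plane of its ring. The result is a radial density that is not zonal, yet Theorem 10 gives it error $O(n^{-4/7})$. Its modes form a circle of degenerate critical points. So the nondegeneracy assumption cannot simply be omitted from Theorem 9.

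For $d\ge3$ we have not characterized the densities for which parallelepipeds improve the rate, and we do not claim that the exponent in Theorem 10 is best there.

## 6. Bibliography

Beck, J., and Fiala, T.(1981), "'Integer-making' Theorems". *Discrete Applied Mathematics*, 3 1-8.

de Bruijn, N. G.(1981), "Algebraic Theory of Penrose's Non-periodic Tilings of the Plane, I, II". *Indagationes Mathematicae*, 43 39-66.

Davydov, O.(2012), "Approximation by Piecewise Constants on Convex Partitions". *Journal of Approximation Theory*, 164 346-352.

Davydov, O., Kozynenko, O., and Skorokhodov, D.(2019), "Optimal Approximation Order of Piecewise Constants on Convex Partitions". arXiv:1904.09005.

Hadwiger, H., and Glur, P.(1951), "Zerlegungsgleichheit ebener Polygone". *Elemente der Mathematik*, 6 97-106.

Hüsemann, J. A., and Terrell, G. R.(1991), "Optimal Parameter Choice for Error Minimization in Bivariate Histograms". *Journal of Multivariate Analysis*, 37 85-103.

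Kannan, S., and Soroker, D.(1992), "Tiling Polygons with Parallelograms". *Discrete and Computational Geometry*, 7 175-188.

Kenyon, R.(1993), "Tiling a Polygon with Parallelograms". *Algorithmica*, 9 382-397.

Kochurov, A. S.(1995), "Approximation by Piecewise Constant Functions on the Square". *East Journal on Approximations*, 1 463-478.

Kogure, A.(1987), "Asymptotically Optimal Cells for a Histogram". *The Annals of Statistics*, 15 1023-1030.

Matoušek, J.(1996), "Improved Upper Bounds for Approximation by Zonotopes". *Acta Mathematica*, 177 55-73.

Schneider, R.(2014), *Convex Bodies: The Brunn-Minkowski Theory*, second edition. Cambridge University Press.

Scott, D. W.(1979), "On Optimal and Data-based Histograms". *Biometrika*, 66 605-610.

Scott, D. W.(1988), "A Note on Choice of Bivariate Histogram Bin Shape". *Journal of Official Statistics*, 4 47-51.

Terrell, G. R.(1985), "Projection Pursuit via Multivariate Histograms". *Rice University Technical Report* 85-7.
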